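\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\eP}{\varepsilon_{\mathrm{Pauli}}}

\title{A parity-by-parity proof of the generalization bound\\
for noisy quantum circuit Born machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise that pushes a quantum circuit Born machine towards the uniform
distribution also limits how much it can overfit. Ngo, Nguyen, Seo, Xing and
Thai recently quantified this effect for the maximum mean discrepancy, using
the Rademacher complexity of a class of witness functions. Here, we prove their
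main generalization theorem in a few lines by treating each parity of the
output bits separately. The only sampling estimate needed is that an average of
$m$ independent signs has variance at most $1/m$. The proof takes no supremum
over the model and uses no symmetrization, Rademacher complexity or reproducing
kernel Hilbert space. It lowers the leading constant from $4$ to $2$, which we
show is optimal, and it needs the hypotheses only on average over the circuits
that training returns.
\end{abstract}

\section{Introduction}

A quantum circuit Born machine (QCBM) generates bit strings by measuring a
parameterized quantum state. It is commonly fitted to data by minimizing an
estimate of the squared maximum mean discrepancy (MMD)~\cite{gretton,liu}. When
the same $m$ strings serve to fit the model and to score it, the score is
biased, and this bias is called the generalization gap.

Ngo \textit{et al.}~\cite{ngo} asked how hardware noise affects the gap.
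Motivated by the behaviour of random circuits~\cite{dalzell}, they assume that
the noisy output is within MMD distance $\eP$ of the ideal output mixed with a
fraction $\gamma$ of uniform noise. Their main generalization
result~\cite[Theorem~2]{ngo} bounds the gap $\Delta_\Nn(m)$ of every learning
algorithm by
\begin{equation}
|\Delta_\Nn(m)|\le 4(1-\gamma)\frac{\Lambda_C}{\sqrt m}+\frac{2\eP}{\sqrt m},
\label{eq:original}
\end{equation}
where $\Lambda_C$ is the smaller of two constants determined by the kernel and
by the collision probability of the ideal outputs. Their proof passes to a
supremum over a class of functions, symmetrizes it, and estimates a Rademacher
complexity once for each of the two constants. A separate argument in a
reproducing kernel Hilbert space handles $\eP$. We know of no other proof of
equation~\eqref{eq:original}.

Earlier work suggests a more direct route. Efron expresses the optimism of a
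training error as a sum of covariances between fitted values and
data~\cite{efron86,efron04}. Rudolph \textit{et al.}~\cite{rudolph} write the
squared MMD on bit strings as a weighted sum over parities. Minimum-MMD
estimators can be analysed through the error of the empirical distribution
alone, with no measure of model complexity~\cite{briol,cherief}, and Du
\textit{et al.}~\cite{du} applied this approach to QCBMs. Closest to our
calculation, Crognaletti \textit{et al.}~\cite[Proposition~1]{crognaletti} bound
that error by adding up the variances of the empirical parities. These bounds,
however, involve neither the noise level nor the collision probability. This
leaves two questions:
(i) do the variances of single parities already imply
equation~\eqref{eq:original}?
(ii) what are the best constants in it?

We answer both by combining Efron's viewpoint with the parity expansion.
\begin{itemize}
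\item \textbf{A short proof.} We apply the Cauchy--Schwarz inequality to one
parity at a time. Both branches of $\Lambda_C$ and the term $\eP$ then follow
from a single deterministic sum.
\item \textbf{A stronger statement.} The proof halves the first term of
equation~\eqref{eq:original} and replaces worst-case hypotheses by averages
(Theorem~\ref{thm:main}). It also recovers the high-probability bound
of~\cite{ngo} (Corollary~\ref{cor:tail}).
\item \textbf{Optimal constants.} A learner that memorizes its data comes
arbitrarily close to the new bound (Proposition~\ref{prop:sharp}).
\end{itemize}

\section{Results}

\subsection{Preliminaries}

This subsection fixes the setting, which is that of~\cite{ngo}.

\paragraph{Model and data.}
Let $u$ be the uniform distribution on $\X=\{0,1\}^n$. A parameter
$\theta\in\Theta$ determines two distributions on $\X$, the ideal output
$q^0_\theta$ and the output $q^\Nn_\theta$ under a noise process $\Nn$. For
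$\gamma\in[0,1]$, the white-noise model is
\[
q^\gamma_\theta:=(1-\gamma)q^0_\theta+\gamma u .
\]
A learning algorithm, possibly randomized, receives independent draws
$\Ss=(x_1,\ldots,x_m)$ from a target $p$ and returns $\hat\theta\in\Theta$.
Conditionally on $\Ss$ and $\hat\theta$, the evaluation shots $y_1,\ldots,y_N$
are independent draws from $q^\Nn_{\hat\theta}$. Throughout, $m,N\ge2$.

\paragraph{Risk and gap.}
For a kernel $\kappa$ and distributions $q,q'$ on $\X$, set
\[
\MMD^2_\kappa(q,q'):=\sum_{x,y\in\X}\bigl(q(x)-q'(x)\bigr)\,\kappa(x,y)\,
\bigl(q(y)-q'(y)\bigr).
\]
The population risk of the learned model is
$R:=\MMD_\kappa^2(q^\Nn_{\hat\theta},p)$, and its empirical risk is
\begin{equation}
\widehat R:=
\frac{\sum_{i\ne i'}\kappa(x_i,x_{i'})}{m(m-1)}
+\frac{\sum_{j\ne j'}\kappa(y_j,y_{j'})}{N(N-1)}
-2\,\frac{\sum_{i,j}\kappa(x_i,y_j)}{mN}.
\label{eq:empirical}
\end{equation}
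The generalization gap is $\Delta_\Nn(m):=\E[R-\widehat R]$, where the
expectation covers the data, the algorithm and the shots.

\paragraph{Parities.}
For $A\subseteq\{1,\ldots,n\}$, let $\chi_A(x)$ be $+1$ or $-1$ according to
whether $x$ has an even or odd number of ones in the positions $A$. The parity
moment of a distribution $q$ is
$\widehat q(A):=\sum_xq(x)\chi_A(x)\in[-1,1]$.

\subsection{Single parities control the gap}

Equation~\eqref{eq:original} is proved in~\cite{ngo} under the following
hypotheses.

\begin{assumption}[Kernel]
\label{ass:kernel}
The kernel is positive semidefinite and has the form
$\kappa(x,y)=\phi(x\oplus y)$, where $\phi:\X\to[0,1]$ and $\phi(\mathbf0)=1$.
\end{assumption}

\begin{assumption}[Uniform control of the circuit family]
\label{ass:uniform}
There are $\gamma\in[0,1]$, $C\ge1$ and $\eP\ge0$ such that, for every
$\theta\in\Theta$,
\[
2^n\sum_{x}q^0_\theta(x)^2\le C,
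\qquad
\MMD_\kappa\bigl(q^\Nn_\theta,q^\gamma_\theta\bigr)\le\eP .
\]
\end{assumption}

For $s$ two-qubit gates with local Pauli error rate $\epsilon$, Ngo
\textit{et al.} take $\eP=c_{\mathrm{scr}}(1-\gamma)\epsilon\sqrt s$ with a
scrambling constant $c_{\mathrm{scr}}$. This particular form plays no role
below. We write $w_A:=2^{-n}\sum_x\phi(x)\chi_A(x)$ for the Fourier coefficient
of the kernel, denoted $\widehat\phi(A)$ in~\cite{ngo}. The constant in
equation~\eqref{eq:original} is
\begin{equation}
\Lambda_C:=\min\Biggl\{\sqrt{(C-1)\sum_{A\ne\varnothing}w_A^2},\;
1-w_\varnothing\Biggr\}.
\label{eq:lambda}
\end{equation}

\begin{theorem}[Gap under approximate white noise]
\label{thm:main}
Let Assumption~\ref{ass:kernel} hold, and let $\gamma\in[0,1]$, $C\ge1$ and
$\varepsilon\ge0$ be constants such that
\begin{equation}
\E\Bigl[2^n\sum_xq^0_{\hat\theta}(x)^2\Bigr]\le C,
\qquad
\E\Bigl[\MMD^2_\kappa\bigl(q^\Nn_{\hat\theta},q^\gamma_{\hat\theta}\bigr)\Bigr]
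\le\varepsilon^2 .
\label{eq:average}
\end{equation}
Then
\begin{equation}
|\Delta_\Nn(m)|\le2(1-\gamma)\frac{\Lambda_C}{\sqrt m}
+\frac{2\varepsilon}{\sqrt m}.
\label{eq:main}
\end{equation}
\end{theorem}

Assumption~\ref{ass:uniform} implies equation~\eqref{eq:average} with
$\varepsilon=\eP$ for every target and every algorithm, so
Theorem~\ref{thm:main} contains equation~\eqref{eq:original} in full. The
averaged hypotheses can be much weaker. A single parameter value with a
deterministic output forces $C\ge2^n$ in Assumption~\ref{ass:uniform}, whereas
it affects equation~\eqref{eq:average} only if training returns it.

The idea of the proof (Methods) is that each parity contributes to the gap
through the product of two numbers, the learned moment and the sampling error
of the corresponding data moment. The second has root mean square at most
$m^{-1/2}$. The Cauchy--Schwarz inequality bounds the expected product however
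the two numbers depend on each other, so no uniform convergence is needed.

Under the uniform hypotheses, standard concentration inequalities turn the same
estimate into a guarantee for one run.

\begin{corollary}[A single training run]
\label{cor:tail}
Let Assumptions~\ref{ass:kernel} and~\ref{ass:uniform} hold and let
$\beta\in(0,1)$. With probability at least $1-\beta$,
\begin{align*}
|R-\widehat R|\le{}&\frac{2(1-\gamma)\Lambda_C+2\eP}{\sqrt m}
+\bigl(1-\gamma+\sqrt2\,\eP\bigr)\sqrt{\frac{2\log(3/\beta)}{m}}\\
&+\sqrt{\frac{\log(6/\beta)}{2\lfloor m/2\rfloor}}
+\sqrt{\frac{8\log(6/\beta)}{N}} .
\end{align*}
\end{corollary}

Every term is at most its counterpart in~\cite[Corollary~1]{ngo}.

\subsection{Memorization attains the constants}

Theorem~\ref{thm:main} is nearly an equality for a learner that spreads its
ideal output over $m$ strings, among them all the training strings.

\begin{proposition}[Sharpness]
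\label{prop:sharp}
Let $2\le m<2^n$, $\gamma\in[0,1]$ and $t\in[1-\gamma,1]$. There are a kernel, a
target, families $q^0_\theta,q^\Nn_\theta$ and an algorithm that satisfy
Assumptions~\ref{ass:kernel} and~\ref{ass:uniform} with $C=2^n/m$ and
$\eP=(t-1+\gamma)/\sqrt m$, and for which
\[
\Delta_\Nn(m)\ge\Bigl(1-\frac m{2^n}\Bigr)\,
\frac{2(1-\gamma)\Lambda_C+2\eP}{\sqrt m},
\qquad \Lambda_C>0 .
\]
\end{proposition}

As $n\to\infty$, the choice $t=1-\gamma>0$ shows that the first constant $2$ in
equation~\eqref{eq:main} cannot be lowered, and $t=\gamma=1$ does the same for
the second. For $\gamma=0$ the example is a noiseless Born machine that prepares
uniform superpositions of $m$ strings. The first constant is therefore optimal
also within the circuit model of~\cite{ngo}.

\section{Discussion}

The generalization bound for noisy Born machines follows from the variance of
an average of signs. Our proof shares three elementary ingredients
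with~\cite{ngo}: the cancellation of the two unbiased terms of the empirical
risk, the splitting of the noise into a white part and a remainder, and
Parseval's identity. The difference is that we average over the data before
summing over parities. After that step nothing random is left. The supremum,
the symmetrization, the two Rademacher estimates and the Hilbert-space estimate
of the remainder are all replaced by equation~\eqref{eq:key} and bounds on two
sums of nonnegative numbers. The factor of two that we gain is the one spent on
symmetrization.

The result has three limitations. First, closeness to white noise remains a
hypothesis. The guarantees of Dalzell \textit{et al.}~\cite{dalzell} average
over random circuits, while equation~\eqref{eq:average} averages over trained
ones. Second, Proposition~\ref{prop:sharp} concerns constants that are valid for
all kernels and models. Particular kernels may allow better bounds, and we do
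not claim that the examples with $\gamma>0$ arise from local Pauli errors.
Third, we do not revisit the general Rademacher bound or the regret analysis of
the noise controller in~\cite{ngo}, neither of which is used here.

\section{Methods}

This section contains the complete proof of Theorem~\ref{thm:main}.
Corollary~\ref{cor:tail} and Proposition~\ref{prop:sharp}, on which it does not
depend, are proved in Supplementary Notes~1 and~2.

\subsection{Parity expansion}

The parities form an orthonormal basis with respect to $u$ and satisfy
$\chi_A(x\oplus y)=\chi_A(x)\chi_A(y)$. Expanding $\phi$ in this basis gives
\begin{equation}
\kappa(x,y)=\sum_Aw_A\chi_A(x)\chi_A(y).
\label{eq:kernel}
\end{equation}
The weights form a probability vector. Indeed,
$w_A=4^{-n}\sum_{x,y}\chi_A(x)\kappa(x,y)\chi_A(y)\ge0$ by positive
semidefiniteness, and setting $x=y$ gives $\sum_Aw_A=1$.
Equation~\eqref{eq:kernel} and Parseval's identity give, respectively,
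\begin{equation}
\MMD^2_\kappa(q,q')=\sum_Aw_A\bigl(\widehat q(A)-\widehat{q'}(A)\bigr)^2,
\qquad
\sum_{A\ne\varnothing}\widehat q(A)^2=2^n\sum_xq(x)^2-1 .
\label{eq:parseval}
\end{equation}

\subsection{Bounding the gap}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $q,q^0,q^\gamma$ for the random distributions
$q^\Nn_{\hat\theta},q^0_{\hat\theta},q^\gamma_{\hat\theta}$, and let
\[
\xi_A:=\frac1m\sum_{i=1}^m\chi_A(x_i)-\widehat p(A).
\]
This is a centred average of $m$ independent signs, so $\E[\xi_A^2]\le1/m$.
Also $\xi_\varnothing=0$.

\emph{Step 1: expand the gap.}
By equation~\eqref{eq:kernel}, the first average in
equation~\eqref{eq:empirical} has mean $\sum_Aw_A\widehat p(A)^2$. Given $\Ss$
and $\hat\theta$, the second has mean $\sum_Aw_A\widehat q(A)^2$ and the third
has mean $\sum_Aw_A\widehat q(A)(\widehat p(A)+\xi_A)$. Comparing with
$R=\sum_Aw_A(\widehat q(A)-\widehat p(A))^2$ leaves
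\begin{equation}
\Delta_\Nn(m)=2\sum_{A\ne\varnothing}w_A\,\E\bigl[\widehat q(A)\,\xi_A\bigr].
\label{eq:gap}
\end{equation}

\emph{Step 2: bound one parity.}
For $A\ne\varnothing$, define the numbers
\[
a_A:=\sqrt{\E\bigl[\widehat{q^0}(A)^2\bigr]},
\qquad
b_A:=\sqrt{\E\bigl[(\widehat q(A)-\widehat{q^\gamma}(A))^2\bigr]} .
\]
Since $\widehat u(A)=0$, we have
$\widehat q(A)=(1-\gamma)\widehat{q^0}(A)+(\widehat q(A)-\widehat{q^\gamma}(A))$.
The Cauchy--Schwarz inequality therefore gives
\begin{equation}
\E\bigl|\widehat q(A)\,\xi_A\bigr|\le\frac{(1-\gamma)a_A+b_A}{\sqrt m}.
\label{eq:key}
\end{equation}

\emph{Step 3: sum.}
Parity moments lie in $[-1,1]$, so $a_A\le1$. Equations~\eqref{eq:average}
and~\eqref{eq:parseval} give $\sum_{A\ne\varnothing}a_A^2\le C-1$ and
$\sum_{A\ne\varnothing}w_Ab_A^2\le\varepsilon^2$. Using the first fact directly
and the other two with the Cauchy--Schwarz inequality,
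\begin{equation}
\sum_{A\ne\varnothing}w_Aa_A\le
\min\Biggl\{1-w_\varnothing,\;\sqrt{(C-1)\sum_{A\ne\varnothing}w_A^2}\Biggr\}
=\Lambda_C,
\qquad
\sum_{A\ne\varnothing}w_Ab_A\le\varepsilon .
\label{eq:sums}
\end{equation}
Inserting equations~\eqref{eq:key} and~\eqref{eq:sums} into
equation~\eqref{eq:gap} proves equation~\eqref{eq:main}.
\end{proof}

Equation~\eqref{eq:gap} is the identity of~\cite[Lemma~1]{ngo} in parity
coordinates. Because $\E[\xi_A]=0$, each expectation in it is a covariance
between a fitted and an observed moment, as in Efron's formula~\cite{efron04}.

\section*{Supplementary Information}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Both notes use the function $h_\theta(x):=\sum_y\kappa(x,y)q^\Nn_\theta(y)$ and
its sampling error
\begin{equation}
W_\theta:=\frac1m\sum_{i=1}^mh_\theta(x_i)-\sum_xp(x)h_\theta(x)
=\sum_{A\ne\varnothing}w_A\,\widehat{q^\Nn_\theta}(A)\,\xi_A .
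\label{eq:W}
\end{equation}
In this notation, equation~\eqref{eq:gap} reads
$\Delta_\Nn(m)=2\,\E[W_{\hat\theta}]$.

\subsection*{Supplementary Note 1. Proof of the single-run bound}

The concentration step follows~\cite{ngo} and uses two classical inequalities.
McDiarmid's inequality~\cite{mcdiarmid} concerns a function of $k$ independent
variables that moves by at most $c$ when any one variable is changed. With
probability at least $1-\delta$, such a function exceeds its mean by at most
$c\sqrt{k\log(1/\delta)/2}$. Hoeffding's inequality~\cite[Section~5]{hoeffding}
concerns an order-two U-statistic $U$ of $m$ independent, identically
distributed variables with a kernel in $[0,1]$. It gives
$\Pr(|U-\E U|\ge r)\le2\exp(-2\lfloor m/2\rfloor r^2)$ for $r>0$.

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Let $U$ be the first term of equation~\eqref{eq:empirical}, let
$G:=\widehat R-U$, and let $F:=\sup_\theta|W_\theta|$. The means computed in
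Step~1 show that
\begin{equation}
|R-\widehat R|\le2F+|U-\E U|+\bigl|G-\E[G\mid\Ss,\hat\theta]\bigr|.
\label{eq:three}
\end{equation}

Fix $\eta>0$ and, for each of the finitely many values of $\Ss$, choose a
parameter with $|W_\theta|\ge F-\eta$. This choice is itself a learning
algorithm, and it satisfies equation~\eqref{eq:average} with $\varepsilon=\eP$
by Assumption~\ref{ass:uniform}. Applying equations~\eqref{eq:key}
and~\eqref{eq:sums} to it and letting $\eta\to0$ gives
$\E F\le((1-\gamma)\Lambda_C+\eP)/\sqrt m$.

Next, fix $\theta$ and put
$e_A:=\widehat{q^\Nn_\theta}(A)-\widehat{q^\gamma_\theta}(A)$, so that
\[
h_\theta(x)=\gamma w_\varnothing+(1-\gamma)\sum_y\kappa(x,y)q^0_\theta(y)
+\sum_Aw_Ae_A\chi_A(x).
\]
The middle term lies in $[0,1-\gamma]$. By the Cauchy--Schwarz inequality, the
values of the last term at $x$ and $x'$ differ by at most
$\eP\sqrt{2-2\kappa(x,x')}\le\sqrt2\,\eP$. Hence one training string moves $F$
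by at most $(1-\gamma+\sqrt2\,\eP)/m$. By McDiarmid's inequality, with
probability at least $1-\beta/3$,
\[
2F\le2\,\E F+\bigl(1-\gamma+\sqrt2\,\eP\bigr)\sqrt{2\log(3/\beta)/m}.
\]

Hoeffding's inequality bounds the second term of equation~\eqref{eq:three} by
$\sqrt{\log(6/\beta)/(2\lfloor m/2\rfloor)}$ with probability at least
$1-\beta/3$. One shot moves $G$ by at most $4/N$. McDiarmid's inequality for
$\pm G$, conditionally on $\Ss$ and $\hat\theta$, thus bounds the third term by
$\sqrt{8\log(6/\beta)/N}$ with probability at least $1-\beta/3$. All three
bounds hold together with probability at least $1-\beta$.
\end{proof}

\subsection*{Supplementary Note 2. Proof of sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $D:=2^n$. Take $p=u$ and $\kappa(x,y)=\mathbf 1\{x=y\}$, so that $w_A=1/D$
and $h_\theta=q^\Nn_\theta$. Let $\Theta$ consist of the $m$-element subsets of
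$\X$, let $q^0_\theta$ be uniform on $\theta$, and set
$q^\Nn_\theta:=tq^0_\theta+(1-t)u$. Then $D\sum_xq^0_\theta(x)^2=D/m=C$ and
\[
\MMD_\kappa\bigl(q^\Nn_\theta,q^\gamma_\theta\bigr)
=(t-1+\gamma)\sqrt{1/m-1/D}\le\eP,
\]
so both assumptions hold. Moreover $0<\Lambda_C\le\sqrt{C/D}=m^{-1/2}$, and
therefore
\[
\frac{2(1-\gamma)\Lambda_C+2\eP}{\sqrt m}\le\frac{2t}m .
\]
Let the algorithm return any $m$-element set that contains all training
strings. Then $h_{\hat\theta}(x_i)=t/m+(1-t)/D$ for every $i$, while the mean of
$h_{\hat\theta}$ under $p$ is $1/D$. By equation~\eqref{eq:W},
\[
\Delta_\Nn(m)=2t\Bigl(\frac1m-\frac1D\Bigr)
=\Bigl(1-\frac mD\Bigr)\frac{2t}{m}. \qedhere
\]
\end{proof}

\end{document}
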